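\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Nk}{\mathcal{N}^{\kappa}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\LARGE\bf A Short Convergence Proof for Scalable Multi-Agent Reinforcement Learning with General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Ying, Ding, Koppel and Lavaei for multi-agent reinforcement learning with general utilities, with one necessary correction. The proof has three ingredients: (1) a coupling of two trajectories, (2) the orthogonality of the agents' score functions, and (3) one concentration bound for the empirical occupancy measure. Under the original assumptions, it yields the $\wt{\OO}(\epsilon^{-2})$ sample complexity and removes a factor $n$, the number of agents, from the localization error. The correction concerns the rate at which that error decays. The printed rate ignores the policy, and an example shows that the theorem is false with this rate. We prove a rate that is valid for every policy class and equals the printed one when the policies react weakly to other agents.
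\end{abstract}

\section{INTRODUCTION}

Objectives such as exploration \cite{hazan} are nonlinear functions of the occupancy measure of a policy, known as \textit{general utilities} \cite{variational}. Zhang et al.\ \cite{dsac} optimized such objectives for a team whose members all observe the global state. Ying, Ding, Koppel and Lavaei \cite{ying} combined this approach with the truncated Q-functions of Qu, Wierman and Li \cite{qu}, so that each of the $n$ agents communicates only within a radius $\kappa$. Their main result \cite[Theorem 1]{ying} bounds the average squared gradient along the iterates by an optimization term, a statistical term, and a localization term $\OO(n\phi_0^{2\kappa})$.

The only proof of this result that we know is the original one. It analyzes the occupancy estimator and the gradient estimator separately, and it imports three estimates: the spatial decay of Q-functions \cite{alfano}, an error bound for local occupancy measures \cite[Appendix D.1]{dsac}, and a vector Bernstein inequality \cite[Lemma 18]{kohler}. We use none of these, and no lemma of \cite{ying}. Beyond textbook facts, we need only the policy gradient theorem and McDiarmid's inequality. Our contributions are the following.
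\begin{itemize}
\item We write both estimators as integrals against one empirical measure. A single short lemma then handles all the sampling and finite-horizon errors (Lemma~\ref{lem:sample}).
\item We bound the bias of all agents at once by the Cauchy--Schwarz inequality. The localization term becomes $\OO(\omega^2)$, where $\omega$ is the largest error made in truncating a Q-function (Theorem~\ref{thm:main}). A coupling shows that $\omega\le c_0\phi_0^\kappa$ with explicit constants (Lemma~\ref{lem:decay}).
\item We show that $\phi_0$ must depend on the policy class. The value $\phi_0=e^{-\beta}$ in \cite[Lemma 2]{ying} depends on the transitions alone, and with it \cite[Theorem 1]{ying} is false in general (Proposition~\ref{prop:counter}).
\end{itemize}
Thus we do not prove the printed statement with $\phi_0=e^{-\beta}$ and uniform constants for all policy classes, since it does not hold. Theorem~\ref{thm:main} has the same four assumptions, and it implies the printed bound on every instance where the conclusion of \cite[Lemma 2]{ying} is true.

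Several of our steps have precedents. The plan of bounding the gradient error and then using smoothness is that of \cite{ying}, and the cancellation of distant Q-functions is due to \cite{qu}. The coupling is the classical one of Vasershtein \cite{vasershtein}, with exponential weights as in Dobrushin's theory \cite{georgii,alfano}. Influence matrices for policies appear in \cite{lpi,chakraborty}, and for nearest-neighbor dynamics \cite[Lemma 1]{cdcpg} gives a decay rate that worsens with the policy radius. The orthogonality of the scores is the familiar fact that a product policy has a block-diagonal Fisher matrix. The bias bounds of \cite{ying,safe} are stated agent by agent, and the recent \cite[Lemma 3.1]{neural} still grows with $n$. A localization error free of $n$ was stated for a different method, natural policy gradient, in \cite{alfano}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm. For a signed measure $\mu$ and a vector-valued function $h$ on a finite set, put $\mu[h]=\sum_z\mu(z)h(z)$. The total variation distance is $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. A \textit{maximal coupling} of two distributions is a pair of random variables with these laws that differ with probability $\TV(\mu,\mu')$; one always exists. Inequalities between vectors are entrywise.

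\section{PROBLEM FORMULATION}

The model is that of \cite{ying}. The set $\N$ of $n$ agents is the vertex set of a connected undirected graph with distance $d$, and $\Nk_i=\{j:d(i,j)\le\kappa\}$. Fix an initial state distribution $\xi$ and a discount factor $\gamma\in[0,1)$, and set
\[
\Gamma=\frac1{1-\gamma},\qquad \nu_i=\frac{|\Nk_i|}{n},\qquad \nu=\Big(\sum_{i\in\N}\nu_i^2\Big)^{1/2}.
\]

\paragraph{States and Transitions} Agent $i$ has a state $s_i$ and an action $a_i$, each from a finite set. Write $z_i=(s_i,a_i)$, and let $\Z$ be the set of global pairs $z=(s,a)$. From $z$, the next state has the product law $\prod_i\PP_i(\cdot\mid z)$.

\paragraph{Policies} The policy is $\pi_\theta(a\mid s)=\prod_i\pi^i_{\theta_i}(a_i\mid s)$, where the $i$-th factor depends on $s$ only through $s_{\Nk_i}$. The parameter $\theta=(\theta_i)_{i\in\N}$ ranges over a Euclidean space $\Theta$; any convex set containing the iterates would do. The local scores are $\psi_i(z)=\nabla_{\theta_i}\log\pi^i_{\theta_i}(a_i\mid s)$, and $\psi=(\psi_i)_{i\in\N}$.

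\paragraph{Utilities} The occupancy measure of $\pi_\theta$ is $\lambda(z)=\sum_{k\ge0}\gamma^k\Pr(z^k=z)$, where $s^0\sim\xi$. It has mass $\Gamma$, and under it the conditional law of $a$ given $s$ is $\pi_\theta(\cdot\mid s)$. With $\lambda_i$ its marginal on $z_i$, the team maximizes
\[
F(\theta)=\frac1n\sum_{i\in\N}f_i(\lambda_i).
\]
We usually suppress the dependence on $\theta$.

\section{Truncated Policy Gradient and Its Bias}

For a reward $r$, let $Q(r;z)=\E[\sum_{k\ge0}\gamma^kr(z^k)\mid z^0=z]$. The policy gradient theorem \cite{sutton} states that $\nabla_\theta\,\lambda[r]=\lambda[\psi\,Q(r;\cdot)]$ when $r$ does not depend on $\theta$. Agent $j$ has the \textit{shadow reward} $r_j=\nabla f_j(\lambda_j)$, which is a function of $z_j$, and the shadow Q-function $Q_j=Q(r_j;\cdot)$. As in \cite{variational,dsac}, the chain rule gives
\begin{equation}\label{eq:pg}
\nabla F(\theta)=\lambda\Big[\psi\cdot\frac1n\sum_{j\in\N}Q_j\Big].
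\end{equation}

\subsection{Spatial Correlation Decay}
Let $M_{ij}$ be the maximum of $\TV(\PP_i(\cdot\mid z),\PP_i(\cdot\mid z'))$ over pairs $z,z'$ that agree at all agents other than $j$.

\begin{assumption}\label{as:decay}
For some $\beta\ge0$ and $\rho<1/\gamma$, every $i$ satisfies $\sum_je^{\beta d(i,j)}M_{ij}\le\rho$.
\end{assumption}

Influence also travels through the policy. For $j\ne i$, let $C_{ij}$ be the supremum of $\TV(\pi^i_{\theta_i}(\cdot\mid s),\pi^i_{\theta_i}(\cdot\mid s'))$ over $\theta\in\Theta$ and pairs $s,s'$ that agree at all agents other than $j$. Put $C_{ii}=1$ and
\[
\sigma=\max_i\sum_je^{\beta d(i,j)}C_{ij}.
\]
This number is always finite, and we make no assumption on its size.

\subsection{Truncation of the Q-functions}
Fix $\bar z\in\Z$. Define $\wh Q_j(r;z)$ by evaluating $Q(r;\cdot)$ at the point that equals $z$ on $\Nk_j$ and $\bar z$ elsewhere. (The point $\bar z$ may depend on $j$.) This function is linear in $r$ and bounded by $\Gamma\|r\|_\infty$. Write
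\[
\wh Q_j=\wh Q_j(r_j;\cdot),\qquad \omega=\sup_{\theta,\,j}\|\wh Q_j-Q_j\|_\infty .
\]

\begin{lemma}\label{lem:decay}
Let Assumption~\ref{as:decay} hold, and let $\|r_j\|_\infty\le M_f$ for all $j$ and $\theta$. Take any $\alpha\in(0,1]$ with $\chi:=\gamma(\rho\sigma)^\alpha<1$, which is possible since $\gamma<1$. Then
\[
\omega\le c_0\phi_0^\kappa,\qquad\text{where}\quad c_0=\frac{2\chi M_f}{1-\chi},\quad \phi_0=e^{-\alpha\beta}.
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and $j$, and start two trajectories from points $z,z'$ that agree on $\Nk_j$. At each step, draw the two next states of each agent from a maximal coupling, independently across agents, and then draw the actions in the same way. Transitions and policies are products, so each trajectory has the correct law. Let $p^k_i$ be the probability that the two state-action pairs of agent $i$ differ at time $k$.

Changing one agent at a time gives $\TV(\PP_i(\cdot\mid y),\PP_i(\cdot\mid y'))\le\sum_lM_{il}\one\{y_l\ne y'_l\}$ for all $y,y'\in\Z$. Hence the states of agent $i$ differ at time $k+1$ with probability at most $(Mp^k)_i$. Given the new states $s,s'$, the pairs of agent $i$ differ with probability at most $\sum_lC_{il}\one\{s_l\ne s'_l\}$. This follows from $C_{ii}=1$ if $s_i\neq s'_i$, and by changing one agent at a time otherwise. Therefore $p^{k+1}\le CMp^k$.

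Let $w_i=e^{\beta(d(j,i)-\kappa)}$, so that $p^0\le w$. The triangle inequality gives $w_l\le e^{\beta d(i,l)}w_i$, so $Mw\le\rho w$ and $Cw\le\sigma w$. By induction, $p^k_j\le(\rho\sigma)^kw_j=(\rho\sigma)^ke^{-\beta\kappa}$. Since $p_j^0=0$ and $p\le p^\alpha$ on $[0,1]$,
\[
|Q_j(z)-Q_j(z')|\le2M_f\sum_{k\ge1}\gamma^k(p^k_j)^\alpha\le2M_f\,e^{-\alpha\beta\kappa}\sum_{k\ge1}\chi^k=c_0\phi_0^\kappa.\qedhere
\]
\end{proof}

If $\gamma\rho\sigma<1$, we can take $\alpha=1$ and get $\phi_0=e^{-\beta}$. In particular, when each policy reads only its own agent's state, $\sigma=1$ and both constants equal those printed in \cite{ying}. If the policies read states within a fixed distance $\ell$, then $\sigma\le e^{\beta\ell}\max_i|\N^\ell_i|$. On graphs of bounded degree, $c_0$ and $\phi_0$ can then be chosen independently of $n$ and $\kappa$, however strongly the policies react. In all cases, $\phi_0<1$ when $\beta>0$.

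\subsection{Truncation of the Gradient}
The truncated gradient $\wh g=(\wh g_i)_{i\in\N}$ is defined by
\[
\wh g_i=\lambda[\psi_iq_i],\qquad q_i=\frac1n\sum_{j\in\Nk_i}\wh Q_j .
\]

\begin{proposition}\label{prop:bias}
If $\|\psi_i(z)\|\le M_\psi$ for all $i$ and $z$, then $\|\wh g-\nabla F(\theta)\|\le\Gamma M_\psi\,\omega$.
\end{proposition}

\begin{proof}
Given $s$, the actions are independent, and $\psi_i$ is a function of $a_i$ with mean $\sum_{a_i}\nabla_{\theta_i}\pi^i_{\theta_i}(a_i\mid s)=0$. Thus
\begin{equation}\label{eq:orth}
\lambda[\psi_ih]=0\quad\text{for every scalar function $h$ that does not depend on $a_i$.}
\end{equation}
This applies to $h=\wh Q_j$ when $j\notin\Nk_i$, so the sum in $q_i$ can be extended to all of $\N$ without changing $\wh g_i$. By \eqref{eq:pg}, $\wh g-\nabla F=\lambda[\psi D]$, where $D=\frac1n\sum_{j\in\N}(\wh Q_j-Q_j)$ satisfies $|D|\le\omega$.

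For a unit vector $v=(v_i)_{i\in\N}$, the cross terms in $\lambda[\langle v,\psi\rangle^2]$ also vanish by \eqref{eq:orth}. The Cauchy--Schwarz inequality now gives
\[
\langle v,\lambda[\psi D]\rangle^2\le\lambda[D^2]\;\lambda[\langle v,\psi\rangle^2]=\lambda[D^2]\sum_i\lambda[\langle v_i,\psi_i\rangle^2]\le\Gamma\omega^2\cdot\Gamma M_\psi^2.\qedhere
\]
\end{proof}

\subsection{The Algorithm}\label{sec:alg}
Iteration $t$ of \cite[Algorithm 1]{ying} draws a fresh batch of $B$ independent trajectories $(z^{b,k})_{0\le k<H}$ from $\xi$ under $\pi_{\theta^t}$. We describe the iteration through the empirical measure
\[
\wt\lambda(z)=\frac1B\sum_{b=1}^B\sum_{k=0}^{H-1}\gamma^k\one\{z^{b,k}=z\},
\]
whose mass is at most $\Gamma$. This measure serves only the analysis, and no agent stores it.

\paragraph{Shadow Rewards} Agent $j$ forms the marginal $\wt\lambda_j$ and sets $\wt r_j=\nabla f_j(\wt\lambda_j)$.

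\paragraph{Q-functions} Agent $j$ obtains an estimate $\wt Q_j$ of $\wh Q_j(\wt r_j;\cdot)$ from an oracle.

\paragraph{Policy Update} Agent $i$ sets\footnote{The summand is printed as $\wt Q_i$ in \cite[Algorithm 1]{ying}. Its arguments and the definition of the truncated gradient there show that $\wt Q_j$ is meant.}
\[
\theta_i^{t+1}=\theta_i^t+\eta^t\,\wt g_i,\qquad \wt g_i=\wt\lambda[\psi_i\wt q_i],\qquad \wt q_i=\frac1n\sum_{j\in\Nk_i}\wt Q_j .
\]

\section{CONVERGENCE ANALYSIS}

The remaining assumptions are those of \cite{ying}, with the same numbering. The proof there applies Assumption~\ref{as:f} to empirical measures as well as true ones, and we make this explicit.

\begin{assumption}\label{as:f}
For every $i$ and all true or empirical local occupancy measures $\mu,\mu'$ of agent $i$, under any policies, $\|\nabla f_i(\mu)\|_\infty\le M_f$ and $\|\nabla f_i(\mu)-\nabla f_i(\mu')\|_\infty\le L_\lambda\|\mu-\mu'\|$.
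\end{assumption}

\begin{assumption}\label{as:pi}
The bound $\|\psi_i(z)\|\le M_\psi$ holds for all $i,z,\theta$, and $\nabla F$ is $L_\theta$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:oracle}
Given a local reward $r$ of agent $j$, the oracle returns a function of $z_{\Nk_j}$ that is uniformly within $\epsilon_0\|r\|_\infty$ of $\wh Q_j(r;\cdot)$.
\end{assumption}

The next two statements concern one iteration, conditionally on the past, so that $\theta=\theta^t$ is fixed. For $\delta_0\in(0,1)$, put
\[
u=\Gamma\left(\gamma^H+\frac{1+\sqrt{2\log(1/\delta_0)}}{\sqrt B}\right).
\]
We use McDiarmid's inequality \cite{mcdiarmid}: if $Y$ is a function of $B$ independent variables, and changing any one of them changes $Y$ by at most $c$, then $Y\le\E Y+c\sqrt{B\log(1/\delta_0)/2}$ with probability at least $1-\delta_0$. Applying it to the norm of a sample mean is a standard device \cite[Chapter 4]{kernel}.

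\begin{lemma}\label{lem:sample}
Let $h$ be a fixed function from $\Z$ to a Euclidean space, with $\|h(z)\|\le K$ for all $z$. With probability at least $1-\delta_0$, we have $\|(\wt\lambda-\lambda)[h]\|\le Ku$.
\end{lemma}

\begin{proof}
The vector $\wt\lambda[h]$ is the average of $B$ independent vectors of norm at most $K\Gamma$, and its expectation is within $\sum_{k\ge H}\gamma^kK=K\Gamma\gamma^H$ of $\lambda[h]$. Let $Y=\|\wt\lambda[h]-\E\wt\lambda[h]\|$. By independence, $\E Y\le(\E Y^2)^{1/2}\le K\Gamma/\sqrt B$. Apply McDiarmid's inequality with $c=2K\Gamma/B$.
\end{proof}

\begin{proposition}\label{prop:error}
Under Assumptions~\ref{as:f}--\ref{as:oracle}, with probability at least $1-2n\delta_0$,
\[
\|\wt g-\wh g\|\le\Gamma M_\psi\,\nu\,\zeta,\qquad\text{where}\quad\zeta=M_f\epsilon_0+(\Gamma L_\lambda+M_f)u .
\]
\end{proposition}

\begin{proof}
For each $i$, apply Lemma~\ref{lem:sample} to the standard basis vector indexed by $z_i$, with $K=1$, and to $\psi_iq_i$, with $K=\Gamma M_\psi\nu_iM_f$. Suppose that all $2n$ conclusions hold. Then $\|\wt\lambda_j-\lambda_j\|\le u$ for every $j$, and so
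\[
\|\wt Q_j-\wh Q_j\|_\infty\le\epsilon_0\|\wt r_j\|_\infty+\Gamma\|\wt r_j-r_j\|_\infty\le M_f\epsilon_0+\Gamma L_\lambda u .
\]
Now write
\[
\wt g_i-\wh g_i=\wt\lambda[\psi_i(\wt q_i-q_i)]+(\wt\lambda-\lambda)[\psi_iq_i].
\]
The first term has norm at most $\Gamma M_\psi\nu_i(M_f\epsilon_0+\Gamma L_\lambda u)$, and the second at most $\Gamma M_\psi\nu_iM_fu$. Hence $\|\wt g_i-\wh g_i\|\le\Gamma M_\psi\nu_i\zeta$. Square and sum over $i$.
\end{proof}

Lemma~\ref{lem:sample} was applied only to functions determined by $\theta^t$, so the estimates $\wt Q_j$ may depend on the batch in any way. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:decay}--\ref{as:oracle} hold, and let $0<\eta^t\le1/L_\theta$ for all $t$. Given $T\ge1$ and $\delta\in(0,1)$, set $\delta_0=\delta/(2nT)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
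\frac{\sum_{t<T}\eta^t\|\nabla F(\theta^t)\|^2}{\sum_{t<T}\eta^t}
\le\frac{2\big(F(\theta^T)-F(\theta^0)\big)}{\sum_{t<T}\eta^t}+\Delta
\le\frac{4\big(F(\theta^T)-F(\theta^0)\big)}{\sum_{t<T}\eta^t}+3\Delta,
\end{equation}
where $\Delta=\Gamma^2M_\psi^2(\omega+\nu\zeta)^2$. For the constants $(c_0,\phi_0)$ of Lemma~\ref{lem:decay}, or any others with $\omega\le c_0\phi_0^\kappa$,
\begin{equation}\label{eq:Delta}
\Delta=\OO\big(c_0^2\phi_0^{2\kappa}\big)+\sum_{i\in\N}\frac{|\Nk_i|^2}{n^2}\,\OO\Big(\epsilon_0^2+\frac{\log(1/\delta_0)}{B}+\gamma^{2H}\Big).
\end{equation}
The hidden constants depend only on $\gamma$, $M_f$, $M_\psi$ and $L_\lambda$.
\end{theorem}

\begin{proof}
Let $\wt g^t$ be the direction used in iteration $t$. By Propositions~\ref{prop:bias} and~\ref{prop:error} and a union bound, with probability at least $1-\delta$ we have $\|\wt g^t-\nabla F(\theta^t)\|^2\le\Delta$ for all $t<T$. Smoothness and $L_\theta\eta^t\le1$ give
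\[
F(\theta^{t+1})-F(\theta^t)\ge\eta^t\langle\nabla F(\theta^t),\wt g^t\rangle-\frac{\eta^t}2\|\wt g^t\|^2
=\frac{\eta^t}2\Big(\|\nabla F(\theta^t)\|^2-\|\wt g^t-\nabla F(\theta^t)\|^2\Big).
\]
Summing over $t$ proves the first inequality in \eqref{eq:main}. The middle expression is therefore nonnegative, hence at most twice itself, which gives the second. Finally, \eqref{eq:Delta} follows from the definitions of $\zeta$ and $u$, since $\log(1/\delta_0)\ge\log2$.
\end{proof}

The last expression in \eqref{eq:main} is the form used in \cite[Theorem 1]{ying}. That theorem requires $\eta^t\le1/(4L_\theta)$ and has an extra factor $n$ in the first term of \eqref{eq:Delta}. The sample complexity in \cite[Theorem 2]{ying} follows by choosing the parameters.

\begin{theorem}\label{thm:samples}
Let Assumptions~\ref{as:decay}--\ref{as:oracle} hold, with an oracle that uses $\OO(\epsilon_0^{-2})$ samples per iteration. For $\epsilon,\delta\in(0,1)$, take $T=\lceil1/\epsilon\rceil$, $\eta^t=1/(4L_\theta)$, $\epsilon_0=\sqrt\epsilon$, $B=\lceil\epsilon^{-1}\log(2nT/\delta)\rceil$ and $H=\lceil\Gamma\log(1/\epsilon)\rceil$. Then the algorithm uses $\wt{\OO}(\epsilon^{-2})$ samples and, with probability at least $1-\delta$,
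\[
\frac1T\sum_{t<T}\|\nabla F(\theta^t)\|^2=\OO\big((L_\theta+\nu^2)\,\epsilon+c_0^2\phi_0^{2\kappa}\big).
\]
\end{theorem}

\begin{proof}
The occupancy measures of all policies form a convex set \cite{altman} of $\ell_1$-diameter at most $2\Gamma$. Assumption~\ref{as:f} and the mean value theorem give $F(\theta^T)-F(\theta^0)\le2\Gamma M_f$. Each of $1/T$, $\epsilon_0^2$, $\log(1/\delta_0)/B$ and $\gamma^{2H}$ is at most $\epsilon$, so the bound follows from Theorem~\ref{thm:main}. The number of samples is $T(BH+\OO(1/\epsilon))$.
\end{proof}

The factor $L_\theta+\nu^2$ is absorbed into the $\OO$-notation in \cite{ying}. This completes the convergence proof. It remains to show that $\phi_0$ has to depend on the policy class.

\begin{proposition}\label{prop:counter}
For all integers $m\ge2$ and $\ell\ge1$, there is an instance with $n=m\ell+1$ agents, $\kappa=(m-1)\ell$, and policies that read states within distance $\ell$, with the following properties.
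\begin{enumerate}
\item[(I)] Assumptions~\ref{as:decay}--\ref{as:pi} hold for every $\beta\ge0$, with $\gamma=1/2$ and $\rho=M_f=M_\psi=L_\lambda=L_\theta=1$.
\item[(II)] For all $B,H,\epsilon_0$ and every oracle satisfying Assumption~\ref{as:oracle}, the iterates started at $\theta^0=0$ satisfy $\|\nabla F(\theta^t)\|=4^{-m}/(2n)$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Place agents $0,1,\dots,m\ell$ on a path, with states and actions in $\{0,1\}$ and $s^0=0$. The next state of each agent is its own current action. Then $M$ is the identity matrix, and Assumption~\ref{as:decay} holds with $\rho=1$ for every $\beta$.

The last agent plays $1$ with probability $p=1/(1+e^{-\theta_{m\ell}})$. For $0\le h<m$, agent $h\ell$ plays $1$ with probability $\frac14+\frac12s_{(h+1)\ell}$. All other agents play uniformly at random. Only the last agent has a nonzero score, and it is bounded by $1$. Let $f_0(\lambda_0)=\sum_{s_0}\lambda_0(s_0,1)$, and let $f_j=0$ for $j\ne0$.

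Put $x_h^k=\Pr(a^k_{h\ell}=1)$. Then $x_m^k=p$, while $x_h^0=\frac14$ and $x_h^{k+1}=\frac14+\frac12x^k_{h+1}$ for $h<m$. So $x_0^k$ equals $2^{-m}p\,\one\{k\ge m\}$ plus a term free of $\theta$, and
\[
F(\theta)=\frac1n\sum_{k\ge0}2^{-k}x_0^k=\text{const}+\frac{2\cdot4^{-m}}{n}\,p .
\]
This function is $1$-smooth, which completes (I), and $\|\nabla F(0)\|=4^{-m}/(2n)$.

Agent $0$ lies outside the $\kappa$-neighborhood of the last agent. Every $j$ in that neighborhood therefore has $\wt r_j=0$, and Assumption~\ref{as:oracle} forces $\wt Q_j=0$. Hence $\wt g=0$ and the iterates never move.
\end{proof}

\begin{remark}[Failure of the printed rate]
Apply \cite[Theorem 1]{ying} to this instance, and let $B,H\to\infty$ and $\epsilon_0\to0$. It asserts that
\[
\frac{16^{-m}}{4n^2}\le Kn\phi_0^{2\kappa}
\]
with $\phi_0=e^{-\beta}$, and the constants in its proof give $K=96$. This is already false for three agents ($m=2$, $\ell=1$) and $\beta=8$. No other constant $K$ repairs it, even for nearest-neighbor policies: take $\ell=1$, fix $\beta>\log4$, and let $m\to\infty$. Taking instead $m=2$ and $\ell=\kappa\to\infty$ shows that no fixed $K$ and $\phi_0<1$ work for all policies of radius $\kappa$.
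\end{remark}

\begin{remark}[When the printed bound holds]
Theorem~\ref{thm:main} gives the printed bound, with $\phi_0=e^{-\beta}$, whenever $\omega^2=\OO(ne^{-2\beta\kappa})$. This condition is weaker than the conclusion of \cite[Lemma 2]{ying}. If the hidden constant may depend arbitrarily on both $n$ and $\beta$, the condition always holds, because $\omega\le2\Gamma M_f$ and $\omega=0$ for $\kappa\ge n$. Theorem~\ref{thm:main} thus also covers that weak reading of the printed statement.
\end{remark}

\section{CONCLUSIONS}
The convergence of the localized policy gradient method of \cite{ying} follows from a coupling, the orthogonality of the scores, and one concentration bound. The resulting localization term has no factor $n$, and its decay rate necessarily depends on the policies as well as the transitions. Proposition~\ref{prop:counter} suggests treating the policy radius and the communication radius as separate parameters. We leave open how best to balance them for general utilities.

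\begin{thebibliography}{99}

\bibitem{hazan} E.~Hazan, S.~Kakade, K.~Singh, and A.~Van Soest. Provably efficient maximum entropy exploration. In \textit{International Conference on Machine Learning}, 2019.

\bibitem{variational} J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang. Variational policy gradient method for reinforcement learning with general utilities. In \textit{Advances in Neural Information Processing Systems}, 2020.

\bibitem{dsac} J.~Zhang, A.~S. Bedi, M.~Wang, and A.~Koppel. Multi-agent reinforcement learning with general utilities via decentralized shadow reward actor-critic. In \textit{AAAI Conference on Artificial Intelligence}, 2022.

\bibitem{ying} D.~Ying, Y.~Ding, A.~Koppel, and J.~Lavaei. Scalable multi-agent reinforcement learning with general utilities. arXiv:2302.07938, 2023.

\bibitem{qu} G.~Qu, A.~Wierman, and N.~Li. Scalable reinforcement learning for multiagent networked systems. \textit{Operations Research}, 70(6), 2022.

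\bibitem{alfano} C.~Alfano and P.~Rebeschini. Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv:2109.11692, 2021.

\bibitem{kohler} J.~M. Kohler and A.~Lucchi. Sub-sampled cubic regularization for non-convex optimization. In \textit{International Conference on Machine Learning}, 2017.

\bibitem{vasershtein} L.~N. Vasershtein. Markov processes over denumerable products of spaces, describing large systems of automata. \textit{Problemy Peredachi Informatsii}, 5(3), 1969.

\bibitem{georgii} H.-O. Georgii. \textit{Gibbs Measures and Phase Transitions}. De Gruyter, second edition, 2011.

\bibitem{lpi} Y.~Zhang, G.~Qu, P.~Xu, Y.~Lin, Z.~Chen, and A.~Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

\bibitem{chakraborty} S.~Chakraborty, A.~K. Rege, C.~Monteleoni, and L.~Chen. A unified framework for locality in scalable MARL. In \textit{Learning for Dynamics and Control}, PMLR 331:367--396, 2026.

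\bibitem{cdcpg} D.~Wang, P.~Dai, W.~Yu, and W.~Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.

\bibitem{safe} D.~Ying, Y.~Zhang, Y.~Ding, A.~Koppel, and J.~Lavaei. Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities. In \textit{Advances in Neural Information Processing Systems}, 2023.

\bibitem{neural} W.~Wang, Z.~Zhang, J.~Huang, and J.~Liu. Localized deep neural actor-critic for decentralized multi-agent reinforcement learning: Finite-time global convergence guarantees. arXiv:2612.33575, 2026.

\bibitem{sutton} R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. In \textit{Advances in Neural Information Processing Systems}, 1999.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \textit{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

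\bibitem{kernel} J.~Shawe-Taylor and N.~Cristianini. \textit{Kernel Methods for Pattern Analysis}. Cambridge University Press, 2004.

\bibitem{altman} E.~Altman. \textit{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\end{thebibliography}

\end{document}
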